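# Minimum Delay of Controlled ALOHA in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—Slotted ALOHA with Poisson arrivals of rate $\lambda$ is considered, in which all backlogged packets use one transmission probability, chosen from common feedback and shared randomness. The feedback is the outcome of each slot (idle, success, or collision) seen through a finite memoryless channel. The least mean delay over all such strategies is studied as $\lambda$ increases to $1/e$. If the feedback distinguishes idle slots from collisions, however noisily, the least delay is asymptotic to $(e-1+e\kappa^*)/(2(1-e\lambda))$, where $\kappa^*$ is the positive root of an explicit quadratic. If the feedback is informative only about successes, the least delay has exact order $(1-e\lambda)^{-3/2}$. A gamma limit law for the backlog is proved for a class of additive recursions. For noiseless ternary feedback, the pseudo-Bayesian algorithm is 4.9 percent above the minimum in the limit, and a change of its three increments closes the gap.

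## I. INTRODUCTION

The throughput of controlled ALOHA is well understood. Hajek and van Loon [6] and Mikhailov [12] showed that recursive adjustment of a common transmission probability gives stability at every rate below $1/e$, provided that idle slots, successes, and collisions are reported. Related recursions were studied by Kelly [8] and by Rivest [13], whose pseudo-Bayesian algorithm was proved stable by Tsitsiklis [14]. Foss, Hajek, and Turlikov [2] showed that the same rates can be supported when only successes are reported, if the transmission probability is itself randomized.

Much less is known about delay. Hajek [5] distinguishes the *global model*, in which the backlog and the transmission probability evolve together, from the *local model*, in which the backlog is frozen. He analyzes local models by stochastic approximation, and singles out the accurate computation of delay in the global model as the crucial problem left open. The usual substitute is the approximation of Bertsekas and Gallager [1, Sect. 4.2.3], with leading term $(e-\frac12)/(1-e\lambda)$. It treats the success probability as equal to $1/e$ whenever two or more packets are waiting. We know of no earlier exact heavy-traffic constant for a strategy that must estimate the backlog, and of no matching lower bound over all such strategies.

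Both are given here. The error in tracking a backlog $N$ costs throughput of order $1/N$, which in heavy traffic is comparable to the entire spare capacity. We compute this cost and show that its minimum is governed by a Kalman–Bucy filter. When only successes are reported, the feedback has no Fisher information at the operating point. Information must then be paid for with throughput, and the exponent of the delay changes from $1$ to $3/2$.

The results are asymptotic, and concern only strategies with a common transmission probability. We do not find the constant in the $3/2$ law. Our lower bounds apply to the multiplicative rule of [6], but we do not compute the delay of that rule.

The main result is stated in Section II. Additive recursions are analyzed in Section III, and examples follow in Section IV. Lower bounds are proved in Section V, and matching strategies are constructed in Section VI.

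## II. THE GLOBAL MODEL

At the start of slot $k$ there are $N(k)$ packets, with $N(0)=0$ unless stated otherwise. Each is sent independently with probability $f(k)$. The outcome $Z(k)$ is $0$, $1$, or $2$ according as none, one, or several are sent. Given $N(k)=n$ and $f(k)=f$, these outcomes have probabilities
$$p_0(n,f)=(1-f)^n,\qquad p_1(n,f)=nf(1-f)^{n-1},\qquad p_2=1-p_0-p_1 .$$
With $S(k)=1\{Z(k)=1\}$ and independent Poisson($\lambda$) arrivals $A(k)$,
$$N(k+1)=N(k)-S(k)+A(k).$$
All stations observe the same symbol $Y(k)$, drawn from a distribution $W_{Z(k)}$ on a finite alphabet. Symbols that never occur are discarded.

A *strategy* makes $f(k)$ a function of $Y(0),\dots,Y(k-1)$ and of shared independent uniform variables $\omega(0),\dots,\omega(k)$. Let $\mathcal F_k$ be the $\sigma$-field that these generate. The strategy may depend on $\lambda$ and $W$. Its mean backlog is
$$B=\limsup_{t\to\infty}\frac1t\sum_{k<t}EN(k),$$
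and its mean delay is $B/\lambda$, in accordance with Little's law. Let $B^*$ be the infimum of $B$ over strategies, and put $\delta=1/e-\lambda$.

Let $E^\circ$ refer to one slot in which the number $K$ of transmissions is Poisson with mean one. Define
$$s(y)=E^\circ[K-1\mid Y=y],\qquad \hat S(y)=E^\circ[S\mid Y=y],$$
$$I=E^\circ[s^2],\qquad b=E^\circ[\hat Ss],\qquad q=e^{-1}+E^\circ[\hat S(1-\hat S)].$$
Here $I$ is the Fisher information in $Y$ about the traffic intensity. Since $s(y)$ is a positive multiple of $W_2(y)-W_0(y)$, we have $I>0$ exactly when $W_0\ne W_2$. In that case let $\kappa^*$ be the positive root of
$$I\kappa^2-2b\kappa-q=0. \tag{2.1}$$
Finally, set
$$\sigma^2=\frac{2e-1}{e^2},\qquad \beta(\kappa)=\frac{\sigma^2}{2}+\frac{\kappa-1}{2e}=\frac{e-1+e\kappa}{2e^2}.$$

*Proposition 1:* Let $\delta\downarrow0$, with $W$ fixed.

(a) If $W_0\neq W_2$, then $\delta B^*\to\beta(\kappa^*)$. Equivalently, the least mean delay is asymptotic to
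$$\frac{e-1+e\kappa^*}{2(1-e\lambda)} .$$

(b) If $W_0=W_2\ne W_1$, then $c\,\delta^{-3/2}\le B^*\le C\delta^{-3/2}$ for positive constants $c$ and $C$ depending only on $W$.

The proof is in Sections V and VI. We first collect some tools. Throughout, $\delta$ is small. Constants $c,C>0$ may depend on $W$ and on fixed auxiliary parameters, but not on $\delta$ or the backlog. The *drift* of a process $V$ is the conditional mean of $\Delta V=V(k+1)-V(k)$ given the past.

Write $G=Nf$, and let $\pi_z(G)$ be the outcome probabilities for Poisson traffic of mean $G$. The throughput lost at intensity $G$ is
$$\ell(G)=e^{-1}-Ge^{-G}.$$
It lies between constant multiples of $\min\{(G-1)^2,1\}$, and is asymptotic to $(G-1)^2/(2e)$ as $G\to1$. The inequality $0\le e^{-nf}-(1-f)^n\le nf^2e^{-(n-1)f}$ gives
$$|p_z(n,f)-\pi_z(nf)|\le C/(n+1/f). \tag{2.2}$$
With $\eta=p_1(N,f)-\pi_1(G)$, the drift of $N$ given $f$ is
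$$-\delta+\ell(G)-\eta. \tag{2.3}$$
For $n\geq1$ we have $p_1(n,f)\le(1-1/n)^{n-1}Ge^{1-G}$, and so
$$\eta\le\eta^*(N),\qquad\text{where }\ \eta^*(n)=(1-1/n)^{n-1}-e^{-1},\quad \eta^*(0)=0 .$$
As $N\to\infty$, $N\eta^*(N)\to1/(2e)$. If also $G\to1$ and $\delta\to0$, then $N\eta\to1/(2e)$ and the conditional mean of $(\Delta N)^2$ tends to $\sigma^2$.

To avoid assuming stationarity, let $\langle V\rangle$ be the limit of $t^{-1}\sum_{k<t}EV(k)$ along a free ultrafilter. The ultrafilter is arbitrary and may depend on $\delta$, so our conclusions hold for both upper and lower limits. If $V\ge0$ is integrable, then $\langle\Delta V\rangle\ge0$, with equality when $EV(t)=o(t)$.

If $B<\infty$, then $EN(t)=o(t)$. Indeed, $N$ falls by at most one per slot, so $\sum_{k=t}^{t+m-1}N(k)\ge m(N(t)-m)$, and $\limsup EN(t)/t\le B/m$ for every $m$. Thus $\langle\Delta h(N)\rangle=0$ for every Lipschitz function $h$.

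*Lemma 1:* Every strategy with $B<\infty$ satisfies $\langle(1+N)^{-1/4}\rangle\le C\delta^{1/4}$.

*Proof:* Let $h(x)$ equal $0$ for $x\le0$ and $x^{7/4}$ on $[0,1/\delta]$, and continue it along its tangent. Put $x=N-n_0$. For $N\geq1$, the drift of $h(x)$ is smallest when $p_1=e^{-1}+\eta^*(N)$. It then equals $R-h'(x)(\delta+\eta^*(N))$, where the Taylor remainder $R$ is nonnegative.

Suppose that $1\le x\le1/(2\delta)$. Then $R\ge cx^{-1/4}$. Since $\sigma^2>0.6$, we also have $R\ge0.38x^{-1/4}$ for $x$ above some constant $x_0$. For large $n_0$, on the other hand, $h'(x)\eta^*(N)\le0.34x^{3/4}/N$. Choose $n_0$ so large that this is at most $R/2$ for $x\le x_0$. Then $R-h'\eta^*\ge cx^{-1/4}$ on the whole range.

For $x\le0$ the drift is at least a positive constant, because arrivals can make $x$ positive. For $x>1/(2\delta)$ we have $h'\eta^*\le C\delta^{1/4}$, and always $\delta h'\le C\delta^{1/4}$. The drift is therefore at least $c(1+N)^{-1/4}-C\delta^{1/4}$ in every state, and its average is zero. ∎

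*Lemma 2:* Fix $0<\epsilon<1$. If $N(0)=n$, $m\le2n^{9/5}$, and $\delta m\le\epsilon n/2$, then under every strategy
$$P\Big(\min_{k\le m}N(k)<(1-\epsilon)n\Big)\le Cn^{-10}.$$

*Proof:* Until the level is crossed, the drift is at least $-\delta-C/n$. For large $n$, a crossing thus requires the martingale part of $N$ to reach $-\epsilon n/4$. By Burkholder's inequality with exponent 100, this has probability at most $C(\sqrt m/n)^{100}$. ∎

## III. DELAY OF RECURSIVE STRATEGIES

Consider strategies that keep an estimate $\nu$ of the backlog:
$$f(k)=1/\nu(k),\qquad \nu(k+1)=\max\{1,\ \nu(k)+g(Y(k))-\chi\delta\},\qquad \nu(0)=1. \tag{3.1}$$
The function $g$ and the constant $\chi\in[0,1]$ are fixed. Put $\gamma_z=\sum_yW_z(y)g(y)$, and assume the following.

- C.1) $E^\circ g(Y)=0$.
- C.2) $\gamma_0<0$ and $\gamma_2>1/e$.

Under C.1), the mean of $g(Y)$ at Poisson intensity $G$ is
$$\bar g(G)=(\gamma_2-\gamma_0)(G-1)e^{-G}+e\gamma_2\,\ell(G). \tag{3.2}$$
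Define
$$\mu=\bar g'(1)=E^\circ[gs],\qquad \kappa(g)=\frac{e^{-1}+\mathrm{Var}^\circ(g(Y)+S)}{2\mu}.$$

*Proposition 2:* Under C.1) and C.2), as $\delta\downarrow0$, the time-average distribution of $\delta N$ converges to the gamma distribution with
$$\text{shape }\ \frac{e-1+e\kappa(g)}{2e-1}\qquad\text{and scale }\ \frac{\sigma^2}2,$$
and $\delta B\to\beta(\kappa(g))$.

We use a function that is constant along the critical fluid trajectories. This device is standard for fast motion onto a manifold [7]. It reduces the problem to a walk with drift of order $1/N$, of the type studied by Lamperti [10]. Homogeneous test functions were used to study the stability of (3.1) in [12].

*Lemma 3:* On the closed quadrant of points $(N,\nu)$, with the origin removed, there is a smooth positive function $\Pi$, homogeneous of degree one, with these properties.

(i) $\ell\,\Pi_N+\bar g\,\Pi_\nu=0$, where $G=N/\nu$.

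(ii) $u=\Pi_N+\chi\Pi_\nu$ lies between positive constants, and $\Pi_\nu\le0$ for $N\ge\nu$.

(iii) On $N=\nu$ we have $\Pi=N$ and $\nabla\Pi=(1,0)$, and the Hessian is the quadratic form $(dN-d\nu)^2/(2e\mu N)$.

*Proof:* By (3.2), $\bar g>\ell$ on $(1,\infty]$. On $[0,1)$,
$$e^G\bar g(G)=\gamma_0(1-G)+\gamma_2\big(e^G-1-(e-1)G\big)<0 .$$
Put $r=N+\nu$ and $x=N/r$. Both $\ell$ and $\bar g$ are smooth functions of $x\in[0,1]$. Each of $\bar g$, $\bar g-\chi\ell$, and $d=x\bar g-(1-x)\ell$ has the sign of $x-\frac12$, with a simple zero at $\frac12$.

Let $\Pi=re^{p(x)}$, where $p'=(\ell+\bar g)/d$ and $p(\frac12)=-\log2$. Then $p$ is smooth on $[0,1]$, and
$$\Pi_N=e^p\bar g/d,\qquad \Pi_\nu=-e^p\ell/d .$$
This gives (i), (ii), and the gradient in (iii). Near the diagonal, $\Pi_\nu=-(G-1)/(2e\mu)+O((G-1)^2)$. That determines the mixed derivative, and homogeneity determines the other two. ∎

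*Proof of Proposition 2:* Let $M=\Pi(N,\nu)$. Then $M$ is comparable to $r$, $|\Delta M|\le C(1+A)$, and the Hessian of $\Pi$ is $O(1/r)$. By Taylor's formula, (2.2), (2.3), and Lemma 3, the drift of $M$ is
$$-\delta u+v/M-\psi, \tag{3.3}$$
where $v$ is bounded and $0\le\psi\le C1\{\nu\le C\}$. The term $\psi$ is the first-order effect of the floor in (3.1) when $N\ge\nu$, and its sign follows from (ii). When $N<\nu$, the floor acts only on a bounded set, and we include its effect in $v$.

Let $w$ be the conditional mean of $(\Delta M)^2$. As $N\to\infty$, $G\to1$, and $\delta\to0$, (iii) gives $u\to1$, $w\to\sigma^2$, and
$$v\to v_0=-\frac1{2e}+\frac{e^{-1}+\mathrm{Var}^\circ(g+S)}{4e\mu}=\frac{\kappa(g)-1}{2e}.$$

By (3.3), the drifts of $M^2$ and $M^3$ are at most $-c\delta M+C$ and $-c\delta M^2+CM$, respectively. Hence $B<\infty$ and $\langle(\delta M)^2\rangle\le C$. By (2.3) and Lemma 1, $\langle\ell\rangle=\delta+\langle\eta\rangle\to0$. Under the time-average law, therefore, $N\to\infty$, $G\to1$, and $M/N\to1$ in probability.

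Next we show that $\langle M\psi\rangle\to0$. When $N/\nu$ exceeds a large constant, the mean of $g(Y)-\chi\delta$ is at least $c$. For a small fixed $\theta>0$, the drift of $Ne^{-\theta\nu}$ is thus at most $-cNe^{-\theta\nu}+C\nu e^{-\theta\nu}$ in every state. It follows that $\langle M\psi\rangle\le C\langle\nu e^{-\theta\nu}\rangle\to0$.

Now put $X=\delta M$, and take $F$ with $F'(x)=xe^{-\alpha x}$, where $\alpha>0$. Dividing $\langle\Delta F(X)\rangle=0$ by $\delta^2$ gives
$$\Big\langle e^{-\alpha X}\Big(-uX+v-M\psi+\tfrac12w(1-\alpha X)\Big)\Big\rangle=O(\delta).$$
The Laplace transform $\phi$ of any limit law of $X$ therefore satisfies
$$(1+\sigma^2\alpha/2)\phi'+(v_0+\sigma^2/2)\phi=0 .$$
Thus $\phi(\alpha)=(1+\sigma^2\alpha/2)^{-1-2v_0/\sigma^2}$, which is the stated law. The bound on the second moment gives convergence of the means. ∎

## IV. EXAMPLES

When $W_0\ne W_2$, define
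$$g^*=\kappa^*s-\hat S+e^{-1}. \tag{4.1}$$
This function satisfies C.1), and $\mu=\kappa^*I-b=\sqrt{b^2+qI}>0$. Since $S-\hat S$ is orthogonal to functions of $Y$, (2.1) gives
$$\kappa(g^*)=\frac{q+I\kappa^{*2}}{2(\kappa^*I-b)}=\kappa^* .$$
So whenever $g^*$ satisfies C.2), the recursion (3.1) with $\chi=0$ is asymptotically optimal. It needs neither shared randomness nor knowledge of $\lambda$. This is the case in the first three examples.

*Example 1—Ternary Feedback:* If $Y=Z$, then $b=0$, $q=1/e$, and $I=(e-1)/(e(e-2))$. Hence
$$\kappa^*=\sqrt{(e-2)/(e-1)},\qquad g^*\approx(-0.279,\,-0.632,\,1.268).$$
The pseudo-Bayesian algorithm [13], supplied with the true $\lambda$, is (3.1) with $\chi=1$ and
$$g=\big(e^{-1}-1,\ e^{-1}-1,\ e^{-1}+(e-2)^{-1}\big).$$
For it, $\kappa(g)=(2e-3)/(2e-2)$. The approximation in [1] corresponds to $\kappa=1$, and so is not asymptotically exact.

*Example 2—Collision/No Collision:* Here $I=1/(2(e-2))$, $b=-1/(2e)$, and $q=3/(2e)$. The optimal increments are about $1.293$ after a collision and $-0.464$ otherwise.

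*Example 3—Idle/Busy:* Here $I=1/(e-1)$, $b=1/(e(e-1))$, and $q=(2e-3)/(e(e-1))$. The optimal increments are about $-1.016$ after an idle slot and $0.591$ otherwise.

*Example 4—Success/Nonsuccess:* Here Proposition 1(b) applies. This feedback supports the same throughput as the others [2], but no strategy achieves their order of delay.

| Feedback and strategy | $\kappa$ | Limit of $(1-e\lambda)\times$ delay |
|---|---|---|
| Ternary, optimal | 0.6465 | 1.738 |
| Ternary, pseudo-Bayesian | 0.7090 | 1.823 |
| Collision/no collision, optimal | 0.6645 | 1.762 |
| Idle/busy, optimal | 1.3836 | 2.740 |
| Success/nonsuccess, any | — | $\infty$ |

## V. LOWER BOUNDS FROM THE LOCAL MODEL

We bound the throughput that must be lost in a window starting from a known backlog, and then average over windows. The first lemma uses the local model of [5], [6] as a reference measure. Passing to the limit in a filtering problem through a reference measure is an idea found in [4].

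*Lemma 4:* Suppose that $W_0\ne W_2$. Let $n\to\infty$, with $\delta=O(1/n)$ and $m/n\to T\in(0,\infty)$. For any sequence of strategies started from $N(0)=n$,
$$\liminf\sum_{k<m}E\ell(G(k))\ge\frac1{2e}\int_0^T\Sigma(t)\,dt,$$
where $\Sigma'=q+2b\Sigma-I\Sigma^2$ and $\Sigma(0)=0$. Moreover, $\Sigma(t)\to\kappa^*$ as $t\to\infty$.

*Proof:* The last statement follows from (2.1). For the first, we may assume that the sums are bounded. Fix $t<T$.

*Step 1: Reduction to estimation.* Put $X_n(\tau)=(N(\lfloor n\tau\rfloor)-n)/\sqrt n$. By (2.3) and Lemma 2, $\sup_{\tau\le t}|X_n(\tau)|$ is bounded in probability. For $N\ge n/2$,
$$\ell(nf)\le C\ell(Nf)+C(N/n-1)^2,$$
so $\sum_{k\le nt}\ell(nf(k))$ is also bounded in probability.

Modify the strategy to use $f=1/n$ once this sum exceeds $n^{1/4}$. The law of the trajectory up to slot $nt$ changes by $o(1)$ in total variation. Now the sum is surely at most $n^{1/4}+1$. All but $O(\sqrt n)$ slots are therefore *regular*, meaning that $|nf-1|\le n^{-1/8}$.

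Put $k=\lfloor nt\rfloor$ and $U_n=(1/f(k)-n)/\sqrt n\in[-\infty,\infty]$. For each $L>0$,
$$\min\{L,\,2en\,\ell(G(k))\}-\min\{L,\,(X_n(t)-U_n)^2\}\to0$$
in probability. By Fatou's lemma in $t$, followed by $L\to\infty$, it suffices to prove
$$\liminf E\min\{L,(X_n(t)-U_n)^2\}\ge E\min\{L,\Sigma(t)\mathcal N^2\}, \tag{5.1}$$
where $\mathcal N$ is standard normal.

*Step 2: The local model.* Let $Q_n$ be the law under which $Z(j)$ has probabilities $p_z(n,f(j))$, while $N$ obeys the same recursion as before. Under $Q_n$, given $\mathcal F_k$, the pairs $(Z(j),A(j))$ for $j<k$ are independent. The conditional law of each depends only on $f(j)$ and $Y(j)$.

Let $\zeta(z)=E^\circ[K-1\mid Z=z]$, so that $\zeta=(-1,0,1/(e-2))$. Put $\xi_j=(A(j)-S(j),\ \zeta(Z(j)))$. With expectations under $Q_n$ and sums over $j<\lfloor n\tau\rfloor$, define
$$O_n(\tau)=n^{-1/2}\sum\big(E[\xi_j|\mathcal F_{j+1}]-E[\xi_j|\mathcal F_j]\big),\qquad H_n(\tau)=n^{-1/2}\sum\big(\xi_j-E[\xi_j|\mathcal F_{j+1}]\big).$$
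By the martingale central limit theorem, $O_n$ converges to a Brownian motion $O$ with the covariance of $(-\hat S,s)$.

Given $\mathcal F_k$, the process $H_n$ has independent increments, whose unscaled fourth moments are bounded. By the law of large numbers, its conditional covariance at time $\tau$ converges in probability to $\tau$ times the covariance of $(A-S+\hat S,\ \zeta-s)$ at $\lambda=1/e$. Its conditional law thus converges in probability to that of a Brownian motion $H$. Since $O_n$ and $U_n$ are $\mathcal F_k$-measurable, along a subsequence $(O_n,H_n,U_n)$ converges to a limit $(O,H,U)$ in which $H$ is independent of $(O,U)$.

The drift of $X_n$ under $Q_n$ is $O(n^{-1/4})$ in total, by Step 1. So $X_n$ converges to $X=O^1+H^1$, where superscripts denote coordinates. Put $V=O^2+H^2$ and $V_n=O_n^2+H_n^2$. Since $E^\circ[S\zeta]=0$, the Brownian motions $X$ and $V$ are independent.

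*Step 3: Change of measure.* The likelihood ratio of the true law to $Q_n$ is $\prod_{j<k}(1+r_j)$, where
$$1+r_j=p_{Z(j)}(N(j),f(j))\big/p_{Z(j)}(n,f(j)).$$
We may localize to $|N(j)-n|\le C\sqrt n$. The $r_j$ are then martingale differences. In regular slots, $r_j=(N(j)/n-1)(\zeta(Z(j))+o(1))$ uniformly.

In the other slots, $r_j$ has conditional second moment $O(1/n)$. This follows from the bound
$$\sum_z\frac{(p_z(i,f)-p_z(n,f))^2}{p_z(n,f)}\le C\Big(\frac in-1\Big)^2\qquad(|i-n|\le n/4,\ 0<f<1).$$
To check the bound, sum the differences
$$p_0(i+1,f)-p_0(i,f)=-f(1-f)^i,\qquad p_2(i+1,f)-p_2(i,f)=if^2(1-f)^{i-1},$$
and use $p_2(n,f)\ge\binom n2f^2(1-f)^{n-2}$. For $f=0$ or $1$, $r_j=0$.

Consequently $\sum r_j$ differs from $\int X_n(\tau-)\,dV_n$ by a martingale whose quadratic variation tends to zero. Stochastic integrals converge jointly with their integrands and integrators when the integrators are martingales with bounded second moments [9]. The likelihood ratio thus converges, jointly with the other variables, to
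$$\Lambda=\exp\Big(\int_0^tX\,dV-\tfrac12E^\circ[\zeta^2]\int_0^tX^2d\tau\Big).$$
Since $X$ and $V$ are independent, $E\Lambda=1$. By Le Cam's third lemma [15, Thm. 6.6], the limit under the true law is the limit under $Q_n$ weighted by $\Lambda$.

*Step 4: The limit problem.* As $\Lambda$ is a function of $(O,H)$, the variable $U$ is conditionally independent of $X$ given $O$ under the weighted law. By Girsanov's theorem, each coordinate acquires a drift equal to $X$ times its covariance rate with $V$. These rates are $-b$ for $O^1$, $I$ for $O^2$, and $b$ for $H^1$. Hence
$$dX=dO^1+bX\,d\tau+\sqrt q\,dw_1,\qquad dO^2=IX\,d\tau+\sqrt I\,dw_2,$$
where $w_1$, $w_2$, and the possibly degenerate process $O^1+(b/I)O^2$ are independent Brownian motions.

This is a Kalman–Bucy model with observed input $O^1$. The conditional law of $X(t)$ given $O$ is therefore Gaussian with variance $\Sigma(t)$ [11, Ch. 10]. A symmetric loss that increases with distance is minimized at the mean of a Gaussian law, so (5.1) follows. ∎

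*Lemma 5:* Suppose that $W_0=W_2$, $n$ is large, $\delta\le n^{-2/3}$, and $n^{4/3}/4\le m\le n^{4/3}$. Every strategy started from $N(0)=n$ satisfies
$$\frac1m\sum_{k<m}E\ell(G(k))\ge cn^{-2/3}.$$

*Proof:* The argument is a discrete form of the van Trees inequality [3]. The symbol $Y$ can be simulated from $S$ and shared randomness, so assume that $Y=S$.

Replace $N$ by $\max\{N,\lceil n/2\rceil\}$ in both the success probability and $G$, and allow $N$ to be any integer. By Lemma 2, this changes the average in question by $O(n^{-10})$. Call the new average $J$. We may suppose that $J\le n^{-2/3}$.

Let $P_i(x)$ be the probability that $S(k)=i$ at backlog $x$, given $f(k)$. Put
$$\rho=P_{S(k)}(N(k)-1)\big/P_{S(k)}(N(k))-1 .$$
Its conditional mean is zero. Its conditional second moment is zero for $N\le\lceil n/2\rceil$, and otherwise equals
$$\frac{G(1-f)^{N-3}(G-1)^2}{N^2(1-p_1)}\le\frac{C\ell(G)}{n^2}. \tag{5.2}$$
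Define $R(0)=0$ and
$$R(k+1)=R(k)(1+\rho)+\frac km\rho+\frac1m\Big(\frac{A(k)}\lambda-1\Big).$$
Write $\nabla\phi(x)=\phi(x+1)-\phi(x)$. We claim that, for every bounded function $\phi$ that may also depend on $\mathcal F_k$,
$$E[R(k)\phi(N(k))]=\frac km\,E[\nabla\phi(N(k))]. \tag{5.3}$$

For the induction step, let $\phi$ depend on $\mathcal F_{k+1}$, and write $N'=N(k+1)$. Let $\phi_i(x)$ be the mean of $\phi(x-i+A(k))$ given $\mathcal F_k$ and $S(k)=i$. Apply (5.3) to the function
$$\sum_iP_i(x-1)\phi_i(x)=E[(1+\rho)\phi(N')\mid\mathcal F_k,N(k)=x].$$
Its forward difference is $E[\nabla\phi(N')-\rho\phi(N')\mid\mathcal F_k,N(k)=x]$. Hence
$$E\Big[\Big(R(k)(1+\rho)+\frac km\rho\Big)\phi(N')\Big]=\frac kmE\nabla\phi(N').$$
The Poisson identity $E[(A(k)/\lambda-1)\phi(N')]=E\nabla\phi(N')$ completes the step.

By (5.2),
$$ER(k+1)^2\le(1+Cn^{-2})ER(k)^2+Cn^{-2}E\ell(G(k))+Cm^{-2}.$$
So $ER(k)^2\le C(mJ/n^2+1/m)\le Cn^{-4/3}$ for $k\le m$.

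In (5.3), take $\phi(x)$ to be $x-1/f(k)$ truncated to $[-L,L]$, where $L=c_1n^{2/3}$. For $m/2\le k<m$, the Cauchy–Schwarz inequality gives
$$P(|N(k)-1/f(k)|\le L-1)\le Cc_1\le\tfrac14$$
if $c_1$ is small. Also $n/2\le N(k)\le2n$ with probability tending to one, because the accumulated drift has mean absolute value $O(n^{2/3})$. Thus $|G(k)-1|\ge cn^{-1/3}$ with probability at least $\frac12$, and $J\ge cn^{-2/3}$. ∎

*Proof of the Lower Bounds in Proposition 1:* Assume that $B<\infty$. Apply $\langle\Delta h(N)\rangle=0$ to the convex function with $h'(x)=x\wedge L$. By (2.3),
$$\delta\langle N\wedge L\rangle+\langle N\eta^*(N)\rangle\ge\langle(N\wedge L)\ell\rangle+\tfrac12\big\langle(\Delta N)^2\,1\{N\le L,\ N+\Delta N\le L\}\big\rangle . \tag{5.4}$$

Conditional on the entire past, the continuation of a strategy is a strategy started from the current backlog. Suppose that a bounded nonnegative function of $(N,f)$ has expected average at least $a$ over $m$ slots, from every starting backlog in a set $\mathcal B$. Averaging over starting times shows that its long-run average is at least $a\langle1\{N\in\mathcal B\}\rangle$.

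For part (a), we may assume that $\delta B$ stays bounded. Since $\langle p_1\rangle=\lambda$, we have $\langle(\Delta N)^2\rangle=2\lambda-\lambda^2$. Let $L\to\infty$ in (5.4), and use Lemma 1. For any $L_0$,
$$\delta B\ge\frac{\sigma^2}2-\frac1{2e}+\langle(N\wedge L_0)\ell\rangle-o(1). \tag{5.5}$$

Fix a small $a>0$, and take
$$L_0=\frac1{a\delta},\qquad\mathcal B=\Big[\frac a\delta,\frac1{a\delta}\Big],\qquad m=\Big\lceil\frac1{a^2\delta}\Big\rceil .$$
By Lemma 1 and Markov's inequality, $\langle1\{N\in\mathcal B\}\rangle\ge1-Ca^{1/4}$. For $n\in\mathcal B$, the ratio $m/n$ lies in a compact subset of $[1/a,\infty)$. Lemma 4 therefore holds uniformly in $n$, by passage to subsequences. By Lemma 2, $N\wedge L_0\ge(1-a)n$ throughout the window, except with probability $O(n^{-10})$. Hence
$$\liminf\langle(N\wedge L_0)\ell\rangle\ge\frac{(1-a)(1-Ca^{1/4})}{2e}\inf_{T\ge1/a}\frac1T\int_0^T\Sigma(t)\,dt .$$
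As $a\to0$, the right side tends to $\kappa^*/(2e)$. Then (5.5) gives $\liminf\delta B\ge\beta(\kappa^*)$.

For part (b), (5.4) with $L=1/\delta$ gives $\langle(N\wedge\delta^{-1})\ell\rangle\le C$. Fix small $a$ and $\theta$. For $a/\delta\le2^j\le\theta\delta^{-3/2}$, apply Lemmas 2 and 5 with $\mathcal B=[2^j,2^{j+1})$ and $m=\lfloor2^{4j/3}\rfloor$. They give
$$C\ge(a/\delta)\,2^{-2j/3}\langle1\{2^j\le N<2^{j+1}\}\rangle .$$
Summing over $j$, and using Lemma 1 for smaller $N$, we obtain
$$\langle1\{N\le\theta\delta^{-3/2}\}\rangle\le Ca^{1/4}+C\theta^{2/3}/a,$$
with $C$ independent of $a$ and $\theta$. Choose $a$ and then $\theta$ to make this at most $\frac12$. Then $B\ge\frac12\theta\delta^{-3/2}$. ∎

## VI. STRATEGIES THAT ATTAIN THE BOUNDS

### A. Feedback with $W_0\ne W_2$

For a noisy channel, $g^*$ need not satisfy C.2). We therefore use it only near $G=1$, and restart it from time to time with a fresh measurement of the backlog.

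*Lemma 6:* For all sufficiently small $f_0$, one randomized slot, called a *probe at level $f_0$*, yields a uniformly bounded statistic whose mean is $(1-f_0)^N$ if $N\ge1$, and is at least $\frac12$ if $N=0$.

*Proof:* Choose $y$ with $W_0(y)\ne W_2(y)$, and put
$$\alpha=\frac{W_1(y)-W_2(y)}{W_0(y)-W_2(y)} .$$
Draw a shared uniform variable $U$, and let $f=f_0U^{-\alpha}$. If $f>1$, transmit nothing and record zero. Otherwise use $f$, and record $(1\{Y=y\}-W_2(y))/(W_0(y)-W_2(y))$. In the latter case the mean given $U$ is
$$p_0+\alpha p_1=\frac d{dU}\Big[U(1-f_0U^{-\alpha})^N\Big].$$
Integrate over $U$. The lower boundary term vanishes unless $N=0$ and $\alpha>0$, when it is $f_0^{1/\alpha}$. ∎

Fix a small $\epsilon>0$, and write $\beta=\beta(\kappa^*)$ and $D=N-\nu$. Under (3.1) with $g=g^*$ and $\chi=0$, consider
$$V=N^2+c_0D^2,\qquad c_0=(1+\epsilon')/(2e\mu),$$
where $\epsilon'>0$ is small. Away from the floor, its drift is
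$$2N(-\delta+\ell-\eta)+E(\Delta N)^2+2c_0D\big(-\delta+\ell-\bar g+O(1/\nu)\big)+c_0E(\Delta D)^2,$$
the expectations being conditional. Let $N\to\infty$, $G\to1$, and $\delta\to0$. Then
$$2N\ell+2c_0D(\ell-\bar g)=-(\epsilon'+o(1))D^2/(e\nu),\qquad E(\Delta D)^2\to2\mu\kappa^* .$$
Also $\sigma^2-1/e+\kappa^*/e=2\beta$. We can therefore choose $\epsilon'$, and then $\theta>0$, so that for large $m$ and small $\delta$,
$$\text{drift of }V\ \le\ -2(1-\epsilon)\delta N+2\beta+\epsilon \tag{6.1}$$
on the region
$$\Omega_m=\{N\ge(1-2\theta)m,\ V\le(1+\theta)m^2\}.$$
Here we use the fact that $c_0D^2\le5\theta m^2$ on $\Omega_m$.

The strategy runs in *epochs*, each consisting of two phases.

1) *Measurement.* For $j=j_0,j_0+1,\dots$, make $\lceil2^{j/2}\rceil$ probes at level $2^{-j}$, and let $x_j$ be the average of their statistics. Stop at the first index $J$ with $x_J\ge\frac14$, and set
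$$m=\frac{\log\min\{x_J,\frac34\}}{\log(1-2^{-J})}.$$

2) *Tracking.* Start from $\nu=m$, and run the recursion for $T=\lceil\min\{m^{9/5},\theta m/(2\delta)\}\rceil$ slots.

The constant $j_0$ is chosen large in the next proof. For an epoch with initial backlog $n$, length $\tau$, and final backlog $n'$, put
$$\Psi=n'^2-n^2+\sum_{k\text{ in the epoch}}\big(2(1-2\epsilon)\delta N(k)-2\beta-2\epsilon\big).$$

*Lemma 7:* There is an $n_0$ such that, for all small $\delta$ and all $n$,
$$E\Psi\le-c(n+1)^{9/5}+C1\{n<n_0\},\qquad E\tau^{9/5}\le C_\delta(n+1)^{9/5}.$$

*Proof:* Put $a_j=(1-2^{-j})^n$, and let $j^*$ be the first $j\ge j_0$ with $a_j\ge\frac18$. Then $a_{j^*+1}>0.35$. For large $n$, $2^{j^*}$ is comparable to $n$ and $a_{j^*+1}<0.6$.

For large $n$, the backlog stays above $n-C\sqrt n$ through level $j^*+1$. At levels $j<j^*$, the probes thus have conditional means at most $0.2$. At levels $j>j^*$ they have conditional means at least $0.3$, unless more than $C2^{j/2}$ packets have arrived since the epoch began. Azuma's inequality and the Poisson tail bound give
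$$P(J=j)\le C\exp(-c2^{j/2})\qquad(j\ne j^*,\,j^*+1).$$
This also holds for bounded $n$, since then $j^*=j_0$ if $j_0$ is large, and we may enlarge $C$ for the remaining finitely many $n$. Choose $j_0$ so that, for large $n$, these probabilities sum to at most $\frac12$.

Always $m$ is comparable to $2^J$, so $\tau\le C_\delta2^J$. This proves the second assertion. Also $\tau\le C4^J$ uniformly in $\delta$. By the Cauchy–Schwarz inequality,
$$E[\Psi^+;J=j]\le C(n+4^j)4^jP(J=j)^{1/2}.$$
This proves the first assertion for bounded $n$. For large $n$, it shows that all $j\ne j^*,j^*+1$ together contribute $O(n)$.

Suppose now that $J\in\{j^*,j^*+1\}$. Then $\tau=O(n^{9/5})$, so events of probability $O(n^{-10})$ contribute $o(1)$ to $E\Psi$. Outside such an event, the backlog is $n+O(\sqrt n)$ during measurement and $x_J=a_J+O(n^{-1/5})$. Hence $m=n+O(n^{4/5})$. Tracking therefore starts with $V=n^2+O(n^{8/5})$, and the measurement slots add $O(n^{3/2})$ to $\Psi$.

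The state then leaves $\Omega_m$ within $T$ slots with probability $O(n^{-10})$. For the constraint on $N$, this is Lemma 2. For the constraint on $V$, note that before the exit the drift is at most $C$ and $|\Delta V|\le Cm(1+A)^2$. Burkholder's inequality bounds the probability by $C(m\sqrt T/m^2)^{100}$.

Apply (6.1) up to the exit time, and use $n'^2\le V$ at the end of the epoch. Given a successful measurement, the mean of $\Psi$ is at most
$$Cn^{8/5}-\epsilon(1+\delta n)T\le-cn^{9/5}.$$
A successful measurement has probability at least $\frac13$, and the lemma follows. ∎

*Proof of the Upper Bound in Proposition 1(a):* Sum $\Psi$ over the epochs that start before time $t$. Let $n_i$ be their initial backlogs and $t'$ the end of the last one. Put $\Gamma_t=E\sum_i(n_i+1)^{9/5}$, which is finite. By Lemma 7,
$$2(1-2\epsilon)\delta\sum_{k<t}EN(k)+c\,\Gamma_t\le(2\beta+2\epsilon)Et'+C\sum_{k<t}P(N(k)<n_0),$$
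and $E(t'-t)\le C_\delta\Gamma_t^{5/9}$. Hence $\Gamma_t=O(t)$ and $Et'=t+o(t)$. In particular $B<\infty$, so Lemma 1 applies and gives
$$\limsup_{\delta\to0}\delta B\le(\beta+\epsilon)/(1-2\epsilon).$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

### B. Feedback with $W_0=W_2\ne W_1$

There is now a function $\tilde S$ of $Y$ with $E[\tilde S\mid Z]=S$. As in [2], we randomize between two transmission probabilities, but one of them is used only rarely.

Start with $\nu=2$. In each slot, a shared coin gives $\iota=1$ with probability $\delta$, and $\iota=0$ otherwise. Use
$$f=\frac{1+\iota}\nu,\qquad \nu\leftarrow\max\Big\{2,\ \nu+\lambda-\tilde S+\iota\,\delta^{-1/2}\big(\pi_1(2)-\tilde S\big)\Big\}.$$

*Proof of the Upper Bound in Proposition 1(b):* Here write $G=N/\nu$, $D=N-\nu$, $r=N+\nu$, and $h(G)=\pi_1(2)-\pi_1(2G)$. On $[\frac12,2]$ we have $(G-1)h(G)\ge c(G-1)^2$.

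Ignore the floor for the moment. The increments of $N$ and $\nu$ have bounded second moments. By (2.2), their means are, up to $O(1/r)$, equal to $a$ and $a+\sqrt\delta\,h(G)$, where
$$\ell(G)-\tfrac32\delta\le a\le\ell(G)-\tfrac12\delta .$$
Let
$$V=N^2+c_1\delta^{-1/2}D^2+c_2\Phi,\qquad \Phi=\frac{D^4}{N^2+\nu^2}.$$
The gradient of $V$ vanishes at the origin and has Lipschitz constant $O(\delta^{-1/2})$ on the plane. On the quadrant,
$$2D^4/r^3\le-(\Phi_N+\Phi_\nu)\le8D^4/r^3,\qquad|\Phi_\nu|\le16D^2/r .$$
Since $V$ is nonincreasing in $\nu$ for $\nu\le N$, the floor can raise $V$ only when the new backlog is at most one, and then by $O(\delta^{-1/2})$. The drift of $V$ is therefore at most
$$-\delta N+\Big[2N\ell-2c_1Dh-2c_2\ell\,\frac{D^4}{r^3}\Big]+C'c_2\sqrt\delta\,\frac{D^2}r+C\delta^{-1/2},$$
where $C'$ is an absolute constant.

For $\frac12\le G\le2$, we have $N\ell\le CD^2/r$ and $Dh\ge cD^2/r$. Choose $c_1$ so that the bracket is at most $-D^2/r$ there. For other $G$, the first two terms of the bracket are $O(r)$, while $\ell D^4/r^3\ge cr$. Choose $c_2$ so that the bracket is at most $-r\le-D^2/r$ there.

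For small $\delta$, the drift is then at most $-\delta N+C\delta^{-1/2}$ in every state. Hence $B\le C\delta^{-3/2}$. ∎
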